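# Matrix Scaling, Entropy, and Enumeration. The Gaussian Formula for Diffuse Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper does three things. First, we associate a smooth form of truncated matrix scaling with the problem of counting bounded integer matrices that are balanced or have prescribed imbalances. Second, we prove that the resulting maximum-entropy Gaussian formula gives the count within a factor $\exp(O(\delta^{1/4}n))$ when the scaled problem is $\delta$-diffuse. This is a local Lindeberg condition: at most vertices the variance is large and no single entry dominates it. Subject to this condition, the pattern, the bounds, and the log-concave weights are arbitrary. Our upper bound has error $\exp(O(n\delta\log(2/\delta)))$, which is best possible. Third, we apply the theorem to contingency tables and to Eulerian orientations. For every simple graph with even degrees at least $k$, Pauling's estimate is correct within a factor $\exp(O(n\log k/k))$.

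## 1. INTRODUCTION

An $n\times n$ matrix is *balanced* if each row sum equals the corresponding column sum. Hoffman's circulation theorem decides whether a balanced matrix lies between given bounds $L$ and $U$. Schneider [18] used entropy minimization to decide whether such a matrix can be obtained by scaling and truncating a given one. We study the quantitative question:

> How many balanced integer matrices lie between $L$ and $U$, and how accurately does a scaling determine their number?

Integer flows, contingency tables, and Eulerian orientations are special cases.

A diagonal matrix $D$ defines independent random entries, confined to their bounds, which give the same probability $1/\Phi$ to every matrix being counted. Choose $D$ so that the matrix of means is balanced, and let $H$ be the covariance matrix of the vector of row sums minus column sums. The Gaussian formula of Barvinok and Hartigan [4], in a normalization that permits $H$ to be singular, predicts that the count $Z$ is about

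$$Z_{\mathrm G}=\Phi\,\det(I+2\pi H)^{-1/2}.$$

Call the scaling *$\delta$-diffuse*, where $0<\delta\le1$, if all but at most $\delta n$ indices $i$ satisfy $1+\max_{j\ne i}|h_{ij}|\le\delta h_{ii}$. Our main result, Theorem 12, states that in this case

$$-Cn\delta^{1/4}\ \le\ \log\frac{Z}{Z_{\mathrm G}}\ \le\ Cn\delta\log\frac2\delta$$

with an absolute constant $C$. Thus $(Z/Z_{\mathrm G})^{1/n}\to1$ whenever $\delta\to0$, however slowly. No connectivity, expansion, or comparability of the entries is assumed. Neither part of the diffuseness condition can be dropped. We do not claim that the exponent $1/4$ is optimal.

Earlier estimates are of two kinds; see Table 1. Capacity bounds [3, 7] hold for all margins, but leave gaps that are at least exponential in $n$. They have recently been extended to flows and totally unimodular polytopes [14, 15]. Asymptotic formulas such as [5, 16] are more precise than ours, but require global regularity. We know of no earlier estimate with subexponential error that allows arbitrary patterns and bounds. Randomized approximation schemes are now available [8, 17], but they do not give a formula.

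**TABLE 1.** ESTIMATES FOR PROBLEMS ON $n$ VERTICES

| Source | Setting | Error factor |
|---|---|---|
| Barvinok [3] | Tables with total sum $N$ | $N^{O(n)}$ |
| Brändén–Leake–Pak [7] | Tables with cell bounds and margins $r_i$ | $e^n\prod_i(1+r_i)$ |
| Barvinok–Hartigan [5] | Full pattern and smooth margins, with a correction term | $1+o(1)$ |
| Isaev–McKay–Zhang [13] | Eulerian orientations of regular graphs of growing degree with few short cycles | $e^{o(n)}$ |
| Theorem 12 | Any $\delta$-diffuse scaling | $e^{O(\delta^{1/4}n)}$ |
| Corollary 14 | Eulerian orientations of simple graphs of minimum degree $k$ | $e^{O(n\log k/k)}$ |

The upper bound uses Ball's method [2] of applying the Brascamp–Lieb inequality to a Fourier integral. To use it on a torus, we show that subexponentially many boxes suffice. The lower bound starts from Gurvits's capacity induction [11], in the log-concave form of [7]. We turn it into an entropy inequality that loses nothing in the Gaussian limit. We then apply this inequality to a coupling of the entries modeled on Föllmer's drift [9].

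Section 2 defines the scaling problem and its network. Section 3 collects one-dimensional estimates, and Section 4 proves the upper bound. Section 5 contains the entropy inequality, and Section 6 proves the lower bound. Section 7 gives applications and examples showing sharpness.

Throughout, $n\ge2$, and $C$ and $\alpha$ denote positive absolute constants that may change from line to line.

## 2. MEAN SCALING

### 2.1. Problem Statement

A sequence $\omega:\mathbb Z\to[0,\infty)$ is *log-concave* if its support is an interval and $\omega(k)^2\ge\omega(k-1)\omega(k+1)$ for all $k$.

Let $0\le L\le U$ be $n\times n$ integer matrices, where entries of $U$ may be $+\infty$, and let $b\in\mathbb Z^n$. A matrix $X$ is *feasible* if $L\le X\le U$ and $\sum_j(x_{ij}-x_{ji})=b_i$ for all $i$. The balanced case is $b=0$. Let $\omega_{ij}$ be a log-concave sequence whose support consists of the integers in $[l_{ij},u_{ij}]$. We wish to estimate

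$$Z=\sum_{X\text{ integer and feasible}}\ \prod_{i,j}\omega_{ij}(x_{ij}).$$

**PROBLEM 1 (Mean scaling).** Find a positive diagonal matrix $D$ such that the sums $N_{ij}=\sum_k\omega_{ij}(k)(d_i/d_j)^k$ are finite, and independent random variables with

$$P(X_{ij}=k)=\omega_{ij}(k)(d_i/d_j)^k/N_{ij}$$

have a feasible matrix of means.

Every feasible matrix satisfies $\prod_{i,j}(d_i/d_j)^{x_{ij}}=\prod_id_i^{b_i}$. Hence

$$Z=\Phi\cdot P(X\text{ is feasible}),\qquad\text{where}\quad \Phi=\prod_id_i^{-b_i}\prod_{i,j}N_{ij}.\tag{1}$$

The following existence condition is an instance of the duality theorem [18, Theorem 7]. We include the short direct proof.

**LEMMA 1.** *Suppose that $U$ is finite. Then Problem 1 has a solution if and only if some real feasible matrix $X^0$ satisfies $l_{ij}<x^0_{ij}<u_{ij}$ whenever $l_{ij}<u_{ij}$.*

*Proof.* The means of a solution form such a matrix. Conversely, put $t_{ij}=\log(d_i/d_j)$. Then $\log\Phi=\sum_{i,j}(\log N_{ij}-x^0_{ij}t_{ij})$. Each summand is constant if $l_{ij}=u_{ij}$, and otherwise tends to $+\infty$ as $|t_{ij}|\to\infty$. The vectors $(t_{ij})_{l_{ij}<u_{ij}}$ range over a subspace, so $\log\Phi$ attains its minimum. Its gradient in the variables $\log d_i$ vanishes there, which says that the means are feasible. ■

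Suppose that $U$ is finite and a feasible matrix exists. Fix every entry that equals the same bound in all real feasible matrices. This leaves $Z$ unchanged, and an average of feasible matrices then satisfies the condition of Lemma 1.

### 2.2. The Network of a Scaling

Given a solution of Problem 1, put $X_e=X_{ij}-X_{ji}$ for $e=(i,j)$ with $i<j$. These variables are independent. Their laws are log-concave, since convolution preserves log-concavity. We absorb the constant ones into $b$.

Accordingly, a *network* consists of a simple graph $(V,E)$ on $n$ vertices, with oriented edges, and independent integer variables $X_e$ with log-concave laws $\mu_e$ and variances $c_e>0$. We require that $b=\sum_e(\mathbb EX_e)\chi_e$ be an integer vector, where $\chi_e$ is $+1$ at the tail of $e$, $-1$ at its head, and $0$ elsewhere. Write

$$\xi_e=X_e-\mathbb EX_e,\qquad Y=\sum_e\xi_e\chi_e,\qquad H=\sum_ec_e\chi_e\chi_e^T,\qquad \Delta=\det(I+2\pi H).$$

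The probability in (1) is $P(Y=0)$. We also put

$$\sigma_e=\sqrt{1+c_e},\qquad \kappa_e=c_e/\sigma_e^2,\qquad s_v=\sum_{e\ni v}c_e.$$

For $S\subseteq V$, let $Y(S)=\sum_{v\in S}Y_v$, and let $c(S)$ be the sum of $c_e$ over the edges with exactly one end in $S$. Thus $c(S)=\operatorname{Var}Y(S)$.

Fix $0<\delta\le1$. A vertex $v$ is *good* if it is not isolated and $\sigma_e^2\le\delta s_v$ for every $e\ni v$. The network is *$\delta$-diffuse* if at most $\delta n$ vertices are not good. This agrees with the definition in Section 1. Every network is $1$-diffuse.

We record two consequences of diffuseness. First, $\delta n\ge1$, since otherwise every vertex would be good and $0<s_v\le(n-1)\delta s_v<s_v$. Second, on any set of good vertices, the symmetric matrix $N=(c_{uv}/\sqrt{s_us_v})$, with zeros at nonadjacent pairs and on the diagonal, satisfies

$$\operatorname{tr}N=0,\qquad \operatorname{tr}N^2\le\delta\sum_{u,v}c_{uv}/s_v\le\delta n.\tag{2}$$

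### 2.3. Examples

*2.3.1. Truncated Scaling.* Take $\omega_{ij}(k)=(Ta_{ij})^k/k!$ on $[Tl_{ij},Tu_{ij}]$, where $a_{ij}>0$. For fixed $D$, the mean of $X_{ij}/T$ tends, as $T\to\infty$, to $d_ia_{ij}d_j^{-1}$ truncated to $[l_{ij},u_{ij}]$. In this sense Problem 1 with $b=0$ is a smooth form of the problem in [18].

*2.3.2. Contingency Tables.* Consider nonnegative integer tables with given margins, supported on a bipartite graph. Suppose that some real table with these margins is positive exactly on this graph. Let $z$ be the real table that maximizes

$$g(z)=\sum_e\bigl[(z_e+1)\log(z_e+1)-z_e\log z_e\bigr].$$

By the Lagrange conditions, geometric variables with means $z_e$ solve Problem 1. Here $\Phi=e^{g(z)}$ and $c_e=z_e+z_e^2$; see [4].

*2.3.3. Eulerian Orientations.* Let all degrees be even, and let each $X_e$ be uniform on $\{0,1\}$. Then $c_e=1/4$, and the number of Eulerian orientations is $2^{|E|}P(Y=0)$.

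## 3. LOG-CONCAVE DISTRIBUTIONS

Parts (i) and (ii) of the next lemma are standard. The point of part (iii) is that its quadratic term is exact.

**LEMMA 2.** *There is an absolute constant $\beta\in(0,1)$ with the following property. Let $X$ have a log-concave law $\mu$ with a mode $j_0$, variance $c>0$, and characteristic function $\varphi$. Put $\xi=X-\mathbb EX$, $\sigma=\sqrt{1+c}$, and $\kappa=c/\sigma^2$. Then*

(i) $\mu(j)\le C\sigma^{-1}e^{-\alpha|j-j_0|/\sigma}$;

(ii) $\mathbb E[\xi^2e^{\alpha|\xi|/\sigma}]\le Cc$;

(iii) $|\varphi(t)|\le\bigl(1+\sigma^2t^2/(2\beta)\bigr)^{-\beta\kappa}$ *for* $|t|\le\pi$.

*Proof.* Assume $j_0=0$, put $q=\mu(0)$, and let $X'$ be an independent copy of $X$.

(i): For $k=\lceil2/q\rceil$, unimodality gives $\mu(\pm k)\le q/2$. Log-concavity then gives $\mu(j)\le2q\,2^{-|j|q/3}$ for all $j$, so $\sigma\le C/q$. Chebyshev's inequality gives $q\ge1/(7\sigma)$. This proves (i).

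(ii): For $c\ge1/8$, use (i) and decrease $\alpha$. For $c<1/8$, we have $1-q\le P(X\ne X')\le2c$. Therefore $\mu(j)\le2c\,3^{1-|j|}$ for $j\ne0$, and $|\mathbb EX|\le Cc$. These estimates give (ii).

(iii): Put $y=\sigma^2t^2$. By (ii), $\mathbb E(X-X')^4\le Cc\sigma^2$. Since $|\varphi(t)|^2=\mathbb E\cos t(X-X')$, it follows that

$$|\varphi(t)|\le\exp\bigl(-\kappa(y/2-C_0y^2)\bigr)\tag{3}$$

for an absolute constant $C_0$.

The law of $X-X'$ is symmetric and unimodal. It is thus a mixture of uniform laws on $\{-M,\dots,M\}$, where the random integer $M$ satisfies $3c\le\mathbb EM^2\le6c$ and $\mathbb EM^4\le Cc\sigma^2$. The average of $1-\cos jt$ over $|j|\le M$ is at least $\alpha\min(1,M^2t^2)$. For $M|t|\le\pi$ this follows from $1-\cos x\ge2x^2/\pi^2$. For $M|t|>\pi$, summing the geometric series shows that the average of $\cos jt$ is at most $1/2$.

With $r=\min(|t|,1/\sigma)$, the Cauchy–Schwarz inequality now gives

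$$1-|\varphi(t)|^2\ge\alpha\,\mathbb E\frac{M^2r^2}{1+M^2r^2}\ge\frac{\alpha r^2(\mathbb EM^2)^2}{\mathbb EM^2+r^2\mathbb EM^4}\ge\alpha\kappa\min(1,y).$$

Summation by parts gives $|\varphi(t)|\le2q/|1-e^{it}|\le Cy^{-1/2}$. Using the first estimate for bounded $y$ and the second for large $y$, we obtain

$$|\varphi(t)|\le(1+y)^{-\alpha\kappa}.\tag{4}$$

Finally, let $\psi(y)=\beta\log(1+y/(2\beta))$. We have $\psi(y)\le y/2-y^2/(8\beta+4y)$. Thus (3) implies (iii) when $y\le1/(8C_0)$ and $\beta\le1/(16C_0)$. For larger $y$, and $\beta$ small enough,

$$\psi(y)\le\beta\log\frac1{2\beta}+\beta\log(1+y)\le\alpha\log(1+y),$$

so (4) implies (iii). ■

## 4. THE UPPER BOUND

In this section the network is $\delta$-diffuse. We quote the geometric Brascamp–Lieb inequality [2], written after the change of variables $\theta\mapsto\Lambda^{1/2}\theta$.

**THEOREM 3.** *Let $\Lambda=\sum_ic_im_im_i^T$ be positive definite, where $c_i>0$ and $0\ne m_i\in\mathbb R^n$. Put $R_i=m_i^T\Lambda^{-1}m_i$ and $\tau_i=c_iR_i$, so that $\tau_i\le1$ and $\sum_i\tau_i=n$. For measurable functions $g_i\ge0$,*

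$$\frac1{(2\pi)^n}\int_{\mathbb R^n}\prod_ig_i(m_i^T\theta)\,d\theta\le\det(2\pi\Lambda)^{-1/2}\prod_i\left(\frac1{\sqrt{2\pi R_i}}\int_{\mathbb R}g_i^{1/\tau_i}\right)^{\tau_i}.$$

We use $\Lambda=H+I/(2\pi)$, so that $\det(2\pi\Lambda)=\Delta$. The indices are the edges, with vectors $\chi_e$ and weights $c_e$, and the vertices, with the coordinate vectors and weights $1/(2\pi)$. Put $\rho_e=\sigma_e^2R_e$.

**LEMMA 4.** *We have $\sum_e\tau_e\min(1,\rho_e)\le C\delta n$ and $\sum_v\tau_v\le C\delta n$.*

*Proof.* Form $N$ on the set of all good vertices. Let $\mathcal H$ consist of the vectors $\theta$ supported on this set for which $(\sqrt{s_v}\theta_v)$ is orthogonal to the eigenvectors of $N$ with eigenvalue above $1/2$. By (2), $\mathcal H$ has codimension at most $5\delta n$. On $\mathcal H$ we have $\theta^T\Lambda\theta\ge\frac12\sum_vs_v\theta_v^2$.

Choose a $\Lambda$-orthonormal basis $\theta^1,\dots,\theta^n$ that contains a basis of $\mathcal H$. Split $R_i=\sum_j(m_i^T\theta^j)^2$ as $R_i'+R_i''$, where $R_i'$ collects the basis vectors in $\mathcal H$. Then

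$$R_i'\le2\sum_{v\text{ good}}\frac{m_i(v)^2}{s_v},\qquad\sum_ic_iR_i''\le5\delta n.$$

For a vertex, $R_v'\le2\delta$, which gives the second assertion. For an edge, $\sigma_e^2R_e'\le4\delta$. If $R_e''\le R_e'$, then $\rho_e\le8\delta$. Otherwise $\tau_e\le2c_eR_e''$. Summing gives the first assertion. ■

Call an edge *heavy* if $\rho_e>\beta/4$ and $c_e>1$. A heavy edge has $\tau_e>\beta/8$, so there are at most $C\delta n$ of them. By Lemma 2(i), its law is at most $C$ times a two-sided geometric law with ratio $e^{-\alpha/\sigma_e}$. Let $g_e$ be the modulus of the characteristic function of this geometric law. Then

$$g_e(t)\le(1+\alpha\sigma_e^2t^2)^{-1}\qquad\text{for }|t|\le\pi.\tag{5}$$

For every other edge, let $g_e$ be the modulus of the characteristic function of $X_e$. Put $F(\theta)=\prod_eg_e(\chi_e^T\theta)$. Replacing the laws of the heavy edges and using Fourier inversion, we obtain

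$$P(Y=0)\le e^{C\delta n}\int F.\tag{6}$$

Here and below, integrals of $F$ use the uniform probability measure on $(\mathbb R/2\pi\mathbb Z)^V$. A *box* is a product of $n$ half circles.

**LEMMA 5.** *Every box $B$ satisfies*

$$\int_BF\le\Delta^{-1/2}e^{Cn\delta\log(2/\delta)}\qquad\text{and}\qquad\int_BF^{3/4}\le C^n\Delta^{-1/2}.$$

*Proof.* Lift $B$ to a product of real intervals of length $\pi$. Each $\chi_e^T\theta$ then ranges over an interval of length $2\pi$. For $r\in\{1,3/4\}$, apply Theorem 3 to the restrictions of $g_e^r$ to these intervals, together with the indicator functions of the sides of $B$.

The vertices contribute the factor $\prod_v(4\tau_v)^{-\tau_v/2}$. Since $\tau\log(1/\tau)\le\tau\log(1/\delta)+\delta$, Lemma 4 bounds this by $e^{Cn\delta\log(2/\delta)}$. By periodicity, the edge $e$ contributes $J_e(r)^{\tau_e}$, where

$$J_e(r)=(2\pi R_e)^{-1/2}\int_{-\pi}^{\pi}g_e(t)^{r/\tau_e}\,dt.$$

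Suppose that $\rho_e\le\beta/4$. For $a>1$, log-convexity of the gamma function gives

$$\int_{\mathbb R}(1+x^2)^{-a}dx=\sqrt\pi\,\frac{\Gamma(a-1/2)}{\Gamma(a)}\le\sqrt{\frac{\pi}{a-1}}.$$

Taking $a=r\beta\kappa_e/\tau_e=r\beta/\rho_e$ and using Lemma 2(iii), we find $J_e(r)\le(r-\rho_e/\beta)^{-1/2}$.

If $c_e\le1$, then Lemma 2(iii) gives $g_e(t)\le e^{-\alpha c_et^2}$ on $[-\pi,\pi]$, so $J_e(r)\le C$. If $e$ is heavy, then (5) and $r/\tau_e\ge3/4$ give $J_e(r)\le C\rho_e^{-1/2}\le C$.

In all cases $J_e(3/4)\le C$ and $\log J_e(1)\le C\min(1,\rho_e)$. Lemma 4 completes the proof. ■

The torus is a union of $2^n$ boxes. It remains to show that far fewer are needed.

**THEOREM 6.** *Every $\delta$-diffuse network satisfies $P(Y=0)\le\Delta^{-1/2}e^{Cn\delta\log(2/\delta)}$.*

*Proof.* For $\delta>1/2$, use (6) and all $2^n$ boxes. Assume now that $\delta\le1/2$.

Call an edge $uv$ *long* at $\theta$ if the circular distance between $\theta_u$ and $\theta_v$ exceeds $\pi/4$. By Lemma 2(iii) and (5), a long edge has $g_e(\chi_e^T\theta)\le e^{-\alpha\kappa_e}$. Let

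$$\Omega=\Bigl\{\theta:\sum_{e\text{ long}}\kappa_e\le Kn\Bigr\}.$$

Outside $\Omega$ we have $F\le e^{-\alpha Kn}F^{3/4}$. By Lemma 5, we can fix an absolute constant $K$ so that the integral of $F$ outside $\Omega$ is at most $\Delta^{-1/2}$.

Choose a random set $W$ containing each vertex independently with probability $p=\delta\log(1/\delta)$. Each good vertex $u$ retains each neighbor $v\in W$ independently with probability $\kappa_{uv}$. It then chooses its *parent* uniformly among the retained neighbors, if there are any.

A good vertex $u$ has $\sum_v\kappa_{uv}\ge1/\delta$. It therefore lacks a parent with probability at most $e^{-p/\delta}=\delta$. If $M$ is a sum of independent indicators, then $\mathbb E(1+M)^{-1}=\int_0^1\mathbb Ex^M\,dx\le1/\mathbb EM$. Hence the probability that $v$ is the parent of $u$ is at most

$$\frac{p\kappa_{uv}}{p(1/\delta-1)}\le2\delta\kappa_{uv}.$$

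Call a vertex *exceptional* at $\theta$ if it has no parent or the edge to its parent is long. For fixed $\theta\in\Omega$, the expected number of exceptional vertices is at most $(2+4K)\delta n$. By Markov's inequality, with probability at least $1/2$ we have $|W|\le4pn$ and at most $m=4(2+4K)\delta n$ exceptional vertices. By Fubini's theorem, we can fix $W$ and the parents so that these two bounds hold on a subset $\Omega'\subseteq\Omega$ carrying at least half of $\int_\Omega F$.

Divide the circle into four quarters. For $\theta\in\Omega'$, record the set of exceptional vertices. Record also the quarter containing $\theta_v$ for each $v$ that is exceptional or belongs to $W$. Every remaining coordinate is within $\pi/4$ of the recorded quarter of its parent, and so lies in a known half circle. Thus the record determines a box containing $\theta$. The number of records is at most

$$4^{4pn+m}\sum_{j\le m}\binom nj\le4^{4pn+m}\delta^{-m}(1+\delta)^n\le e^{Cn\delta\log(2/\delta)}.$$

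Now apply Lemma 5 and (6). Constant factors are absorbed because $\delta n\ge1$. ■

## 5. AN ENTROPY INEQUALITY

We need a known consequence of the product theorem of Brändén and Huh [6].

**THEOREM 7.** *Let $\chi_1,\dots,\chi_m$ be incidence vectors of directed edges on $V$, with repetitions allowed, and let $\omega_1,\dots,\omega_m$ be summable log-concave sequences. For $y\in\mathbb Z^V$, put*

$$f(y)=\sum_{k\in\mathbb Z^m:\ \sum_ik_i\chi_i=y}\ \prod_i\omega_i(k_i).$$

*Then $j\mapsto f(y+j\chi)$ is log-concave for every incidence vector $\chi$.*

For finite supports, the generating function of $f$ is, up to a monomial, a product of homogeneous bivariate polynomials with log-concave coefficients. The statement is then given by [7, Propositions 4.2 and 4.6 and Lemma 4.7]. The general case follows by truncation and monotone convergence.

Let $T$ be a tree on $V$, not necessarily contained in the network. Deleting an edge of $T$ divides $V$ into two parts. We choose one part for each edge and call the resulting sets the *cuts of $T$*. We write $P$ for the joint law of the $X_e$, and $\mathrm{KL}(Q\|P)$ for relative entropy.

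**LEMMA 8.** *Let $S_1,\dots,S_{n-1}$ be the cuts of a tree on $V$. Let $Q$ be a law on $\mathbb Z^E$ with $\mathbb E_QY=0$, and let $q_k\ge\max(1,\mathbb E_QY(S_k)^2)$. Then*

$$-\log P(Y=0)\le\mathrm{KL}(Q\|P)+\sum_{k=1}^{n-1}\left(\frac12\log(2\pi eq_k)+\frac C{q_k}\right).$$

*Proof.* Put $Z_k=Y(S_k)$. Orient the $k$th tree edge out of $S_k$, and let $\chi_k$ be its incidence vector. Then $Y=\sum_kZ_k\chi_k$. Let $w_k$ be the probability distribution on $\mathbb Z$ proportional to $e^{-j^2/(2q_k)}$. For $0\le k\le n-1$, define

$$I_k=\inf_t\ \mathbb E_P\Bigl[\prod_{i\le k}\mathbf 1\{Z_i=0\}\prod_{i>k}w_i(Z_i)e^{t_iZ_i}\Bigr].$$

We claim that $I_{k-1}\le I_k$. Fix the $t_i$ with $i>k$. Let $f(j)$ be the expectation above with the condition $Z_k=0$ replaced by $Z_k=j$. This is a weighted sum over the integer solutions of

$$\sum_eX_e\chi_e-\sum_{i\ne k}Z_i\chi_i=b+j\chi_k.$$

Thus $f$ is log-concave by Theorem 7, and it is bounded.

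If the support of $f$ contains both positive and negative integers, then $f(j)\le f(0)e^{-tj}$ for some real $t$ and all $j$. Otherwise, let $t$ tend to $+\infty$ or $-\infty$, as appropriate. In either case,

$$\inf_t\sum_jf(j)w_k(j)e^{tj}\le f(0).$$

This proves the claim. Consequently $P(Y=0)=I_{n-1}\ge I_0$.

Since $\mathbb E_QZ_k=0$, Jensen's inequality gives

$$\log I_0\ge-\mathrm{KL}(Q\|P)+\sum_k\mathbb E_Q\log w_k(Z_k).$$

For $q\ge1$, Poisson summation gives $\sum_je^{-j^2/(2q)}\le\sqrt{2\pi q}\,(1+C/q)$. The lemma follows. ■

We next find trees whose cuts reproduce a determinant. For a connected graph $G$ with positive edge weights $c_e$, let $t(G)$ be the sum, over spanning trees, of the products of their weights. We use $H$, $s_v$, and $c(S)$ as before. We write $W'=V\setminus W$, and $H[W']$ for the corresponding principal submatrix. The argument is related to Alon's count of spanning trees [1].

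**LEMMA 9.** *Let $G$ be a connected weighted graph on $k$ vertices, and let $W$ be a nonempty set of vertices. There is a tree obtained from a tree on $W$ by attaching the vertices of $W'$ as leaves, such that*

$$\det H[W']\ \prod_Sc(S)\le16^{|W|}\binom{k-1}{|W|-1}t(G).\tag{7}$$

*The product is over the $|W|-1$ cuts belonging to edges with both ends in $W$.*

*Proof.* We first deduce (7) from the case $W=V$ for graphs with $|W|$ vertices. By the matrix-tree theorem, $\det H[W']$ is the total weight of the spanning forests having exactly one vertex of $W$ in each component. Such a forest $\mathcal F$, together with a spanning tree of the contraction $G/\mathcal F$, forms a spanning tree of $G$. Each spanning tree arises in at most $\binom{k-1}{|W|-1}$ ways. Therefore some $\mathcal F$ satisfies

$$\det H[W']\ t(G/\mathcal F)\le\binom{k-1}{|W|-1}t(G).$$

Identify the vertices of $G/\mathcal F$ with $W$, and choose a tree on $W$ whose product of cut weights is at most $16^{|W|}t(G/\mathcal F)$. Attach each vertex of $W'$ to the vertex of $W$ in its component. This gives (7).

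It remains to prove the case $W=V$ by induction on $k$. It is trivial for $k=1$. For $k\ge2$, let $W_0$ be the smaller side of a maximum cut. Every vertex outside $W_0$ sends at least half of its weight to $W_0$, so $H[W_0']\succeq\frac12\operatorname{diag}(s_v)$. Apply (7) to $W_0$, as the induction hypothesis allows. The product of all cut weights of the resulting tree, including the leaf cuts $s_v$, is at most $2^k16^{k/2}2^kt(G)=16^kt(G)$. ■

## 6. THE LOWER BOUND

Taking $Q=P$ in Lemma 8 loses a constant factor at each vertex. We recover it by coupling the entries so that $Y$ is much smaller, at almost the Gaussian cost in entropy.

**LEMMA 10.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, put $\eta=\delta^{1/4}$, and let $W'$ be a set of good vertices. Then there is a law $Q$ under which each $X_e$ has law $\mu_e$ and*

(i) $\mathrm{KL}(Q\|P)\le\frac12|W'|\,(\log(1/\eta)-1+C\eta)$;

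(ii) $\mathbb E_QY_v^2\le(1+C\eta)\eta s_v$ *for every* $v\in W'$;

(iii) $\mathbb E_QY(S)^2\le Cc(S)/\eta$ *for every* $S\subseteq V$.

*Proof.* Let $\ell=C_1\log(1/\delta)$, where $C_1$ is a large absolute constant, and put $\varepsilon=12\ell^2\delta^{3/8}$. Choose $\delta_0$ so that $\varepsilon\le1/2$ and $\varepsilon\log(1/\eta)\le\eta$.

*Construction.* Center the variable $\xi_e\mathbf 1\{|\xi_e|\le\ell\sigma_e\}$. By Lemma 2(ii), the result is within $\delta\sqrt{c_e}$ of $\xi_e$ in $L^2(\mu_e)$. Multiplying it by a factor $1+O(\delta)$, we obtain a function $f_e$ of $X_e$ such that, under $\mu_e$,

$$\mathbb Ef_e=0,\qquad\mathbb Ef_e\xi_e=c_e,\qquad|f_e|\le3\ell\sigma_e,\qquad\mathbb E(f_e-\xi_e)^2\le C\delta^2c_e.\tag{8}$$

Reveal the edges in a fixed order. Given the past, let $X_e$ have law $(1+h_ef_e)\mu_e$, where $h_e$ is a function of the past defined below. Put $\zeta_e=f_e-\mathbb E_Q[f_e\mid\text{past}]$.

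For $v\in W'$, list its edges in order as $e_1,\dots,e_k$, and define

$$r_j=\eta s_v+\sum_{i>j}c_{e_i},\qquad a_{v,j}=\sum_{i\le j}\frac{\chi_{e_i}(v)\zeta_{e_i}}{r_i}\qquad(0\le j\le k).$$

Let $\bar a_v$ be the martingale $a_v$ stopped when its absolute value first exceeds $\ell(\eta s_v)^{-1/2}$. For $v\notin W'$, put $a_v=\bar a_v=0$. Write $a_v(e)$ and $\bar a_v(e)$ for the values just before $e$ is revealed, and set

$$h_e=-\sum_{v\in e}\chi_e(v)\,\bar a_v(e).$$

We check by induction that this defines a probability law. As long as the previous steps are valid, they satisfy $|\zeta_e|\le6\ell\sigma_e$. Since $\sigma_e^2\le\delta s_v$ at good vertices, the increments of $a_v$ are at most $\ell^{-1}(\eta s_v)^{-1/2}$ in absolute value. Hence $|\bar a_v|\le2\ell(\eta s_v)^{-1/2}$, and the next edge satisfies $|h_ef_e|\le\varepsilon$.

The stopped martingales have mean zero. Thus $\mathbb E_Qh_e=0$, and $X_e$ has law $\mu_e$ under $Q$. From now on, expectations and $L^2$ norms refer to $Q$.

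*Martingale estimates.* By (8), $\mathbb E\zeta_e^2\le(1+C\delta)c_e$ and $\mathbb E[\zeta_e^2\mid\text{past}]\le2c_e$. Also $r_{i-1}/r_i\le1+\delta/\eta$ and $c_{e_i}/(r_ir_{i-1})=1/r_i-1/r_{i-1}$. It follows that

$$\mathbb E\bar a_{v,j}^2\le\mathbb Ea_{v,j}^2\le(1+C\varepsilon)\left(\frac1{r_j}-\frac1{r_0}\right)\le\frac2{\eta s_v}.\tag{9}$$

Similarly, the sum of the conditional variances of the increments of $a_v$ is at most $\sum_i2c_{e_i}/r_i^2\le4/(\eta s_v)$.

Freedman's inequality [10] states that a martingale starting at $0$, with increments bounded by $M$ and total conditional variance at most $A$, ever exceeds $x$ with probability at most $\exp(-x^2/(2A+2Mx))$. So $a_v$ is stopped with probability at most $2e^{-\ell^2/10}\le\delta^2$. Summing the variances of the increments after the stopping time gives

$$\mathbb E(a_{v,j}-\bar a_{v,j})^2\le\frac{4\delta^2}{\eta s_v}.\tag{10}$$

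Finally, suppose that each $M_v$ is a linear combination of the $\zeta_e$ with $e\ni v$, with bounded predictable coefficients. Martingale differences are orthogonal and every edge has two ends, so

$$\mathbb E\Bigl(\sum_vM_v\Bigr)^2\le2\sum_v\mathbb EM_v^2.\tag{11}$$

*Proof of* (i). For $|z|\le1/2$ we have $(1+z)\log(1+z)\le z+\frac12(1+|z|)z^2$. The chain rule for relative entropy gives

$$\mathrm{KL}(Q\|P)\le\tfrac12(1+C\varepsilon)\sum_ec_e\,\mathbb Eh_e^2.$$

Let $e=uv$. The graph is simple, so $\bar a_u(e)$ and $\bar a_v(e)$ involve disjoint sets of martingale differences. Therefore $\mathbb Eh_e^2=\mathbb E\bar a_u(e)^2+\mathbb E\bar a_v(e)^2$. For each $v\in W'$,

$$\sum_jc_{e_j}\left(\frac1{r_{j-1}}-\frac1{r_0}\right)\le\log\frac{r_0}{r_k}-\frac{s_v}{r_0}\le\log\frac1\eta-1+2\eta.$$

Together with (9) and $\varepsilon\log(1/\eta)\le\eta$, this proves (i).

*Proof of* (ii). By (8), we can write $\xi_e=c_eh_e+\zeta_e+\gamma_e$, where the $\gamma_e$ are martingale differences with $\mathbb E\gamma_e^2\le C\delta^2c_e$. Moreover,

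$$\chi_{e_j}(v)\zeta_{e_j}-c_{e_j}a_{v,j-1}=r_ja_{v,j}-r_{j-1}a_{v,j-1}.$$

Summing over the edges at $v$, we obtain

$$Y_v=\eta s_v\,a_{v,k}+\sum_{e\ni v}c_e\bigl(a_v(e)-\bar a_v(e)\bigr)+\sum_{e=uv}c_e\bar a_u(e)+\sum_{e\ni v}\chi_e(v)\gamma_e.$$

By (9), the first term has norm at most $(1+C\varepsilon)\sqrt{\eta s_v}$. By (10), the second has norm at most $(2\delta/\eta)\sqrt{\eta s_v}$. The fourth has norm at most $C\delta\sqrt{s_v}$. By (9) and (11), the squared norm of the third is at most

$$\sum_{u\in W'}\frac{4c_{uv}^2}{\eta s_u}\le\frac{4\delta s_v}{\eta}=4\eta^2\cdot\eta s_v.$$

The triangle inequality gives (ii).

*Proof of* (iii). The variable $Y(S)$ is a signed sum of the $\xi_e$ over the edges crossing $S$. The martingale differences $\xi_e-c_eh_e$ contribute a term of squared norm at most $c(S)$. The remaining term is $\sum_vM_v$, where $M_v$ is a signed sum of the $c_e\bar a_v(e)$ over the crossing edges at $v$.

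Let $s_v'\le s_v$ be the total weight of these edges. By (9), $\mathbb EM_v^2\le2s_v'/\eta$. Since $\sum_vs_v'=2c(S)$, inequality (11) gives (iii). ■

**THEOREM 11.** *Every $\delta$-diffuse network satisfies $P(Y=0)\ge\Delta^{-1/2}e^{-Cn\delta^{1/4}}$.*

*Proof.* Form a weighted graph $G^+$ by adding weight $1/(2\pi n)$ to every pair of vertices. Its cut weights satisfy $c^+(S)\ge c(S)+1/(4\pi)$ for $\varnothing\ne S\ne V$. Its Laplacian $H^+$ satisfies $H^+\succeq H$, and equals $H+I/(2\pi)$ on the vectors with sum zero. By the matrix-tree theorem,

$$(2\pi)^{n-1}t(G^+)=\Delta/n.\tag{12}$$

Suppose first that $\delta>\delta_0$. Apply Lemma 9 to $G^+$ with $W=V$, and then Lemma 8 with $Q=P$ and $q_k=4\pi c^+(S_k)$. This gives $P(Y=0)\ge C^{-n}\Delta^{-1/2}$, as required.

Now let $\delta\le\delta_0$, where we may assume $\delta_0<1/36$, and put $p=\sqrt\delta$. Select each vertex independently with probability $p$. By Chebyshev's inequality, a good vertex $v$ sends weight less than $ps_v/2$ to the selected vertices with probability at most $4\delta/p=4p$. Let $W$ consist of the selected vertices, the good vertices that fail this test, and the vertices that are not good. For some outcome, $|W|\le6pn$. Fix this outcome. Then $W'$ is nonempty, and each of its vertices has a neighbor in $W$.

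We have $H[W']\succeq(p/2)\operatorname{diag}(s_v)$. Thus every eigenvalue $\lambda$ of the matrix $N$ on $W'$ is at most $1-p/2$, and so $\log(1-\lambda)\ge-\lambda-2\lambda^2/p$. By (2),

$$\det H^+[W']\ge\det H[W']\ge e^{-2pn}\prod_{v\in W'}s_v.\tag{13}$$

Take the tree given by Lemma 9 for $G^+$ and $W$, and the law $Q$ given by Lemma 10. In Lemma 8, use $q=(1+C\eta)\eta s_v$ for the leaf cut $\{v\}$, where $v\in W'$. This value is at least $\eta^{-3}$, since $s_v\ge1/\delta$. For each other cut $S$, use $q=Cc^+(S)/\eta$.

The term for a leaf and its share of the relative entropy add up to at most

$$\tfrac12\log(2\pi e\,\eta s_v)+\tfrac12\bigl(\log(1/\eta)-1\bigr)+C\eta=\tfrac12\log(2\pi s_v)+C\eta.$$

Consequently

$$-\log P(Y=0)\le\frac12\sum_{v\in W'}\log(2\pi s_v)+\frac12\sum_S\log\bigl(2\pi c^+(S)\bigr)+C\eta n+C|W|\log\frac1\delta.$$

By (7), (12), and (13), the two sums together contribute at most $\frac12\log\Delta+Cpn\log(1/\delta)$. Since $p\log(1/\delta)\le C\eta$, the theorem follows. ■

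Equation (1) and Theorems 6 and 11 give the main result.

**THEOREM 12.** *There is an absolute constant $C$ with the following property. Let $D$ solve Problem 1 for log-concave weights, and suppose that its network is $\delta$-diffuse, where $0<\delta\le1$. Then*

$$e^{-Cn\delta^{1/4}}\ \le\ \frac{Z}{\Phi\,\det(I+2\pi H)^{-1/2}}\ \le\ e^{Cn\delta\log(2/\delta)}.$$

## 7. RELATIONSHIP TO PREVIOUS RESEARCH

We begin with the tables of Section 2.3.2. The asymptotic formula of [5] requires a full pattern and comparable entries $z_e$. The next result requires neither.

**COROLLARY 13.** *In the setting of Section 2.3.2, let $n$ be the number of rows plus the number of columns, and let $0<\delta\le1$. Suppose that in all but at most $\delta n$ of these lines,*

$$1+\max_e(z_e+z_e^2)\le\delta\sum_e(z_e+z_e^2),$$

*where $e$ ranges over the line. Then the number of tables is*

$$e^{g(z)}\det(I+2\pi H)^{-1/2}\,e^{O(\delta^{1/4}n)}.$$

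*In particular, if the pattern is any $k$-regular bipartite graph and all margins equal $r$, where $k,r\ge2$, this holds with $\delta=1/k+1/r$.*

*Proof.* The first statement is Theorem 12. In the regular case $z_e=r/k$ by concavity, and $(1+c_e)/(kc_e)\le1/k+1/r$. ■

Next, let $G$ be a simple graph with even degrees $k_v$, and let $\mathrm{EO}(G)$ be its number of Eulerian orientations. Pauling's estimate treats the conditions at the vertices as independent:

$$\mathrm{Pa}(G)=2^{|E|}\prod_v2^{-k_v}\binom{k_v}{k_v/2}.$$

Schrijver [19] proved that $\mathrm{EO}(G)\ge\mathrm{Pa}(G)$. Isaev, McKay, and Zhang [12] conjectured that $\mathrm{EO}(G)=\mathrm{Pa}(G)e^{o(n)}$ for regular graphs of growing degree. They proved this under restrictions on short cycles [13]. We obtain the conjecture without those restrictions and without regularity.

**COROLLARY 14.** *If $G$ is a simple graph on $n$ vertices whose degrees are even and at least $k\ge2$, then*

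$$\mathrm{Pa}(G)\le\mathrm{EO}(G)\le\mathrm{Pa}(G)\exp\left(Cn\frac{\log k}{k}\right).$$

*Proof.* The first inequality is Schrijver's. The network of Section 2.3.3 is $\delta$-diffuse for $\delta=\min(1,5/k)$. Also $2^{-k_v}\binom{k_v}{k_v/2}\ge(\pi k_v/2)^{-1/2}e^{-1/k_v}$. By Theorem 6, it suffices to prove that

$$\log\Delta\ge\sum_v\log(\pi k_v/2)-Cn(\log k)/k.$$

Put $\varepsilon_v=2/(\pi k_v)$ and $M=I-N+\operatorname{diag}(\varepsilon_v)$, where $N_{uv}=(k_uk_v)^{-1/2}$ for adjacent vertices and $N_{uv}=0$ otherwise. Then $\Delta=\det M\prod_v(\pi k_v/2)$. Since $M\succeq\operatorname{diag}(\varepsilon_v)$, we have $(M^{-1})_{vv}\le1/\varepsilon_v$.

For $\lambda>0$ and $0<t\le1/2$, treating $\lambda\ge1/2$ and $\lambda<1/2$ separately gives

$$\log\lambda\ge\lambda-1-4\log(1/t)\,(\lambda-1)^2-t/\lambda.$$

Apply this to $M$ with $t=\varepsilon_v^2$, and take the $v$th diagonal entry:

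$$(\log M)_{vv}\ge-8\log(1/\varepsilon_v)\Bigl(\varepsilon_v^2+\sum_{u\sim v}\frac1{k_uk_v}\Bigr).$$

Now sum over $v$, using

$$\sum_u\frac1{k_u}\sum_{v\sim u}\frac{\log(1/\varepsilon_v)}{k_v}\le Cn\frac{\log k}{k}.$$

This gives $\log\det M\ge-Cn(\log k)/k$. ■

The error terms in Theorem 6 and Corollary 14 have the best possible order. For the complete graph on an odd number $m$ of vertices, McKay's count of regular tournaments [16] gives

$$P(Y=0)=(1+o(1))\,(2/(\pi m))^{(m-1)/2}(m/e)^{1/2}.$$

Here $\Delta=(1+\pi m/2)^{m-1}$. Thus $P(Y=0)\Delta^{1/2}$ and $\mathrm{EO}/\mathrm{Pa}$ both have order $\sqrt m$. A disjoint union of $n/m$ copies has $\delta=5/(m-1)$ and a logarithmic error of order $n(\log m)/m$.

Finally, diffuseness asks both that no edge dominate a vertex and that the vertex variances be large. Neither requirement can be omitted.

(a) Take a perfect matching, with each $X_e$ uniform on $\{-M,\dots,M\}$. The variances tend to infinity with $M$, but each edge contributes a factor tending to $\sqrt{\pi/3}\ne1$ to $P(Y=0)\Delta^{1/2}$.

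(b) Take the complete bipartite graph on $m+m$ vertices, oriented from one side to the other, with Poisson entries of mean $1/m$. Each edge carries a vanishing share of the variance at its ends, but $s_v=1$. Here $P(Y=0)=m!\,m^{-m}e^{-m}=e^{-n+o(n)}$, whereas $\Delta^{-1/2}=(1+2\pi)^{-n/2+o(n)}$, and $e^2\ne1+2\pi$.

We have not determined whether the lower bound in Theorem 12 also holds with error $Cn\delta\log(2/\delta)$.
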